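\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ath}{artanh}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[The Gibbs sampler for spin chains]{The worst-case convergence rate of the Gibbs sampler for nearest-neighbour models on a long path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J22, Secondary: 60J10, 82C20, 94A17.}
\keywords{Gibbs sampler, rate of convergence, Ising model, Potts model, factorization of entropy, hypercontractivity.}

\begin{abstract}
We study the Gibbs sampler for nearest-neighbour spin models on a path with $n$ sites. The number of states and the external fields are arbitrary. The interaction matrices may vary along the path and are only assumed to be positive, with cross ratios at most $e^{4/T}$. For every $T>0$ we prove that the second largest eigenvalue in absolute value satisfies $\beta^*\le 1-(1-\tanh(2/T))/n$. The two-state Ising model without field attains this bound up to $O(n^{-3})$, so it has asymptotically the smallest spectral gap in the class. The bound follows from a stronger result: relative entropy factorizes between the odd and the even sites with the constant $1-\tanh(2/T)$, which is the best constant valid for all $n$. Equivalently, the odd and the even spins satisfy a sharp hypercontractive inequality.
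\end{abstract}
\maketitle

\section*{Introduction}

The one-dimensional Ising model, its versions with several states, and the posterior laws of hidden Markov models with positive kernels all have the form
\begin{equation}\label{model}
\pi(x)=\frac1Z\prod_{i=1}^n\mu_i(x_i)\prod_{i=1}^{n-1}K_i(x_i,x_{i+1}),
\qquad x\in\chi=\{1,\dots,N\}^n .
\end{equation}
Here $n,N\ge2$, the positive weights $\mu_i$ carry the external fields and the boundary conditions, and the $K_i$ are positive matrices. We measure the strength of the interaction by a temperature $T\in(0,\infty)$ such that
\begin{equation}\label{H}
K_i(a,b)K_i(a',b')\le e^{4/T}K_i(a,b')K_i(a',b)\qquad\text{for all } i,a,a',b,b'.
\end{equation}
Every model \eqref{model} satisfies \eqref{H} for some $T$, and the condition does not involve the weights. It holds for the Ising model with $N$ states, or Potts model, at temperature $T$:
\begin{equation}\label{potts}
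K_i(a,b)=\exp\Big\{\tfrac1T\big(\mathbf 1_{\{a=b\}}-\mathbf 1_{\{a\ne b\}}\big)\Big\}.
\end{equation}
We say that there is no field when all the weights are constant.

For a set $A$ of sites, let $P_A$ be the transition matrix which redraws $x_A$ from its conditional law given the other spins. The Gibbs sampler is the Markov chain with matrix
$$P=\frac1n\sum_{i=1}^nP_{\{i\}}.$$
It is irreducible and reversible with respect to $\pi$. We write $1=\beta_0>\beta_1\ge\dots\ge\beta_{|\chi|-1}$ for its eigenvalues and put $\beta^*=\max_{j\ge1}|\beta_j|$. This number is the asymptotic rate of convergence, and it also gives a bound at every finite time.

\begin{theo}[Diaconis and Stroock \cite{DS}]\label{tDS}
For all $x\in\chi$ and $k\ge0$,
$$4\|P^k(x,\cdot)-\pi\|_{var}^2\le\frac{1-\pi(x)}{\pi(x)}(\beta^*)^{2k}.$$
\end{theo}

Explicit bounds on $\beta^*$ were obtained with canonical paths by Ingrassia \cite{In}, by Shiu and Chen \cite{SC} for the two-state chain, and by Helali \cite{He} for $N$ states. For the model \eqref{potts} without field, the last of these results reads
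\begin{equation}\label{helali}
\beta_1<1-\frac1{n^2}\,\frac{N}{N-1+e^{4/T}} .
\end{equation}
The true order of $1-\beta^*$ is $1/n$ (see \cite{HS,Ze,CP}), but the arguments which show this do not identify the constant. The constant is known for two states without field, where the dynamics preserves linear functions \cite{Gl,Na}. That property is lost once a field or a third state is added.

In this paper we find the best constant, independent of $n$, for the whole class \eqref{model}--\eqref{H}. At every temperature it is that of the two-state model without field (Theorems \ref{trate} and \ref{tsharp}). We obtain it from an inequality for relative entropy with the same constant (Theorem \ref{tmain}). To our knowledge, this sharp entropy inequality is new even for two states without field.

The method is to read the spins from left to right, and to compare the prediction of a spin made two sites in advance with the prediction made one site in advance. We prove such a comparison up to a correction which telescopes along the path. For two states, the correction is the relative entropy of a spin observed through a suitable symmetric noise. A convexity argument then passes from two states to $N$ states with no loss. The results are stated in Section 1, compared with the literature in Section 2 and proved in Section 3.

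\section{Main result}

Throughout the paper,
$$\rho=\tanh\frac2T,\qquad\text{so that}\qquad 1-\rho=\frac{2}{1+e^{4/T}} .$$

\subsection{Factorization between the odd and the even sites}
Let $O$ and $E$ be the sets of odd and even sites. For a probability measure $\nu$ on $\chi$, we write $\nu[f]$ for the expectation of $f$, $\nu_A$ for the law of $x_A$, and $H(\nu|\pi)=\nu[\log(\nu/\pi)]$ for the relative entropy. For $f\ge0$ we put
$$\Ent(f)=\pi\Big[f\log\frac f{\pi[f]}\Big],\qquad
\Ent_A(f)=\pi\Big[f\log\frac f{P_Af}\Big]=\Ent(f)-\Ent(P_Af).$$

\begin{theo}\label{tmain}
Let $\pi$ be a model \eqref{model} satisfying \eqref{H}. For every probability measure $\nu$ on $\chi$,
\begin{equation}\label{main1}
H(\nu_O|\pi_O)+H(\nu_E|\pi_E)\le(1+\rho)\,H(\nu|\pi).
\end{equation}
Equivalently, for every $f\ge0$,
\begin{equation}\label{main2}
(1-\rho)\Ent(f)\le\Ent_O(f)+\Ent_E(f).
\end{equation}
In particular,
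\begin{equation}\label{main3}
(1-\rho)\Ent(f)\le\sum_{i=1}^n\Ent_{\{i\}}(f).
\end{equation}
\end{theo}

The constant does not depend on $N$, and the result extends to arbitrary spin spaces. We state this extension together with the dual form of \eqref{main1}.

\begin{cor}\label{chyper}
Let $\mu_1,\dots,\mu_n$ be probability measures on arbitrary measurable spaces. Let the $K_i$ be measurable functions, bounded above and below by positive constants, which satisfy \eqref{H}. Let $\pi$ be the probability measure proportional to $\prod_iK_i(x_i,x_{i+1})\prod_i\mu_i(dx_i)$. Then \eqref{main1} holds, and all measurable functions $F(x_O)\ge0$ and $G(x_E)\ge0$ satisfy
\begin{equation}\label{hyper}
\pi[FG]\le\|F\|_{L^{1+\rho}(\pi)}\,\|G\|_{L^{1+\rho}(\pi)} .
\end{equation}
\end{cor}

\subsection{Bounds for the eigenvalues and the distance to equilibrium}
Besides $P$, we consider the alternating Gibbs sampler $Q=P_OP_E$. One step of $Q$ updates all the odd sites and then all the even sites.

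\begin{theo}\label{trate}
Let $\pi$ be a model \eqref{model} satisfying \eqref{H}.

\noindent{\rm i)} For every probability measure $\nu$ on $\chi$,
$$\beta^*\le1-\frac{1-\rho}n
\qquad\text{and}\qquad
H(\nu P|\pi)\le\Big(1-\frac{1-\rho}n\Big)H(\nu|\pi).$$

\noindent{\rm ii)} The eigenvalues of $Q$ other than $1$ lie in $[0,\rho^2]$. For all $x\in\chi$ and $k\ge1$,
$$2\|Q^k(x,\cdot)-\pi\|^2_{var}\le H(Q^k(x,\cdot)|\pi)\le\frac{4(n-1)}T\,\rho^{2k-2}.$$
\end{theo}

For the model \eqref{potts} without field we have $\log(1/\pi(x))\le n(\log N+2/T)$. Part i) and Pinsker's inequality therefore give the following bound.

\begin{cor}\label{cpotts}
For the model \eqref{potts} without field, and for all $x\in\chi$ and $k\ge0$,
$$2\|P^k(x,\cdot)-\pi\|_{var}^2\le n\Big(\log N+\frac2T\Big)\exp\Big\{-\frac{2k}{n(1+e^{4/T})}\Big\}.$$
\end{cor}

\subsection{Optimality of the constant}
Put $\rho_n=\rho\,\big(1-5(n+1)^{-2}\big)$.

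\begin{theo}\label{tsharp}
Let $n,N\ge2$ and $T>0$. There are positive weights $\mu_i$, constant if $N=2$, for which the model with interaction \eqref{potts} satisfies
$$\beta^*>1-\frac{1-\rho_n}{n}.$$
For this model $Q$ has an eigenvalue in $(\rho_n^2,\rho^2]$, and each of the inequalities \eqref{main1}, \eqref{main2}, \eqref{main3} and \eqref{hyper} becomes false if $\rho$ is replaced by $\rho_n$.
\end{theo}

Thus, for each $N\ge2$, the supremum over all models \eqref{model} satisfying \eqref{H} is
$$\sup\beta^*=1-\frac{2}{n(1+e^{4/T})}-\varepsilon,\qquad\text{with }0\le\varepsilon\le\frac5{n^3}.$$

\section{Discussion}

The lower bound on $1-\beta_1$ in Theorem \ref{trate} equals the one in \eqref{helali} multiplied by
$$\frac{2n}N\cdot\frac{N-1+e^{4/T}}{1+e^{4/T}}\ \ge\ \frac{2n}N .$$
It is therefore better whenever $n>N/2$. This includes the range $n>N/\sqrt2$ in which \cite{He} bounds $\beta^*$. For fixed $N$ and $T$, combining \eqref{helali} with Theorem \ref{tDS} guarantees a given accuracy after $O(n^3)$ steps, while Corollary \ref{cpotts} needs $O(n\log n)$ steps.

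These orders in $n$ are not new. Holley and Stroock \cite{HS} proved a spectral gap, and Zegarli\'nski \cite{Ze} a logarithmic Sobolev inequality, for one-dimensional systems at all temperatures. Caputo and Parisi \cite{CP} proved the factorization of entropy between odd and even sites under strong spatial mixing, with a constant that is not explicit. What Theorem \ref{tmain} adds is the optimal constant, uniformly over the fields, the interactions and the spin space.

Several methods do give explicit constants. Under \eqref{H}, the Dobrushin influence of one neighbour is at most $\tanh(1/T)$, and a suitable field makes this an equality. The resulting bound is $1-\beta_1\ge(1-2\tanh(1/T))/n$ (see \cite{Wu}), which is empty for $T\le2/\log3$. The entropy inequalities for spin systems in \cite{CMT,CMS} also need weak interactions. The method of \cite{BD,CE}, extended to block updates in \cite{CCP}, covers the ferromagnetic two-state chain in any field and at any temperature. Its constant is the exponential of an integrated susceptibility, which for the chain is doubly exponential in $1/T$. In a different setting, Ascolani, Lavenant and Zanella \cite{ALZ} found a sharp entropy contraction for the Gibbs sampler of strongly log-concave measures.

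For a single bond, the theorems of Birkhoff \cite{Bi} and Hopf \cite{Ho} show that the two-state Ising matrix has the weakest contraction among the matrices satisfying \eqref{H}. Similarly, $\rho$ is their contraction coefficient for one spin against its two neighbours. Our results show that the correlation between all the odd spins and all the even spins obeys this same one-site bound. Inequality \eqref{hyper} has the form of the Bonami--Beckner inequality \cite{Bo,Be} for independent pairs of uniform signs with correlation $\rho$, although here there is neither independence nor symmetry.

\begin{rem}
In a ferromagnetic Ising model a field can only reduce the covariances. This is due to Berger, Kenyon, Mossel and Peres \cite{BKMP} for trees and to Ding, Song and Sun \cite{DSS} in general. The corresponding statement for relaxation times is false on a finite path, so it cannot be used to prove Theorem \ref{trate}.

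Indeed, take $n=3$ and let $x_2$ be a uniform sign. Given $x_2$, let $x_1$ and $x_3$ be independent, each differing from $x_2$ with probability $\delta$ if $x_2=1$ and $\delta^2$ if $x_2=-1$. For small $\delta$ this is an Ising chain in a field, with $e^{4/T}\sim\delta^{-3}$. The probability that $x_2\ne\max(x_1,x_3)$ is at most $3\delta^2/2$, so the test function $x_2$ gives $1-\beta_1\le2\delta^2\sim2e^{-8/(3T)}$. Without field, the squared maximal correlation of $x_2$ and $(x_1,x_3)$ is $1-1/\cosh(2/T)$. By \eqref{twoproj} below, the gap is then at least of order $e^{-2/T}$, which is much larger.
\end{rem}

\begin{rem}
Theorem \ref{tsharp} concerns the worst model of the class. We do not determine the gap of each particular model, and we do not claim that the bounds on the distance to equilibrium have optimal constants. The proof uses that the graph is a path and does not cover periodic boundary conditions.
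\end{rem}

\section{Proofs of the main results}

We use the variational formula
\begin{equation}\label{DV}
H(\nu|\pi)=\sup_\phi\big(\nu[\phi]-\log\pi[e^\phi]\big),
\end{equation}
where $\phi$ ranges over the bounded measurable functions.

\subsection{Proof of Theorem \ref{tmain}}
If $\nu=f\pi$, then $H(\nu|\pi)=\Ent(f)$, $H(\nu_E|\pi_E)=\Ent(P_Of)$ and $H(\nu_O|\pi_O)=\Ent(P_Ef)$. So \eqref{main1} and \eqref{main2} are equivalent. Given the spins of one parity, those of the other parity are independent. The tensorization of entropy for product measures then gives $\Ent_A(f)\le\sum_{i\in A}\Ent_{\{i\}}(f)$ for $A=O$ and $A=E$. Hence \eqref{main2} implies \eqref{main3}.

We prove \eqref{main1} for two states in parts a)--d), and pass to $N$ states in part e). In a)--d) the states are $\pm1$, and a law on $\{\pm1\}$ is described by its mean. For $|y|\le1$, $|m|<1$ and $s\in\R$, let
\begin{align*}
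D(y,m)&=\frac{1+y}2\log\frac{1+y}{1+m}+\frac{1-y}2\log\frac{1-y}{1-m},\\
L(s,m)&=\log(\cosh s+m\sinh s).
\end{align*}
Then $D(y,m)=\sup_s(sy-L(s,m))$, and for $|y|<1$,
$$\partial_yD=\ath y-\ath m,\qquad\partial_mD=-\frac{y-m}{1-m^2}.$$
The correction term mentioned in the introduction is
$$R(y,m)=D(\kappa y,\kappa m),\qquad\text{where}\quad c=\frac2\rho-1>1,\quad\kappa=c^{-1/2}.$$
Both $R$ and $D$ vanish at $y=m$, together with their first derivatives in $y$. Moreover $\partial_y^2R=(c-y^2)^{-1}\le c^{-1}\partial_y^2D$ and $c^{-1}\le2/(c+1)=\rho$. Therefore
\begin{equation}\label{RD}
0\le R\le\rho D .
\end{equation}
We also put $q(m)=\dfrac1{c-m^2}-\dfrac1{c+1}$, so that
\begin{equation}\label{q}
\rho-\frac{1-m^2}{c-m^2}=(c-1)\,q(m).
\end{equation}

\medskip\noindent
a) \emph{A bond of maximal strength.} For $g\in\R$ and $a\in\{\pm1\}$, write
$$m_a=\tanh(g+a/T)=u+at,$$
where
$$u=\frac{\sinh2g}{\cosh2g+\cosh(2/T)},\qquad t=\frac{\sinh(2/T)}{\cosh2g+\cosh(2/T)}\in(0,1).$$
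Thus $m_a$ is the mean of a spin in the field $g$ which is coupled to a spin equal to $a$. For $z\in\{\pm1\}$ put
$$w_{az}=\frac{1+\kappa az}2,\qquad\ell_z=u+\frac{zt}\kappa,\qquad v_z=1-\ell_z^2 .$$
The matrix $(w_{az})$ is positive and doubly stochastic, and
\begin{equation}\label{mom}
\sum_zw_{az}\ell_z=m_a,\qquad\sum_zw_{az}v_z=1-m_a^2-(c-1)t^2 .
\end{equation}
The subtraction formula for $\tanh$ gives $\rho=(m_+-m_-)/(1-m_+m_-)$, that is,
\begin{equation}\label{curve}
1-u^2+t^2=(c+1)t .
\end{equation}
With primes denoting derivatives in $g$, we have $u'=1-u^2-t^2$ and $t'=-2ut$, and
\begin{equation}\label{der}
m_a'=1-m_a^2,\qquad\ell_z'=v_z+(c-1)t^2 .
\end{equation}

\begin{lem}\label{lalg}
We have $|\ell_z|<1$, and $d(g)=\ath\ell_+-\ath\ell_-$ is an increasing function of $|g|$. Moreover, for $a=\pm1$,
\begin{equation}\label{key}
q(m_a)\ \ge\ t^2\sum_z\frac{w_{az}}{v_z}\ \ge\ \frac{t^2}{1-m_a^2-(c-1)t^2}.
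\end{equation}
\end{lem}

\begin{proof}
By \eqref{curve}, $t/\kappa<2\sqrt c/(c+1)<1$ and
$$(1-t/\kappa)^2-u^2=(c-1)t^2+(\sqrt c-1)^2t>0 .$$
Hence $|u|+t/\kappa<1$. Again by \eqref{curve},
$$\tanh d(g)=\frac{\ell_+-\ell_-}{1-\ell_+\ell_-}=\frac{2\sqrt c}{c+1+(c-1)t},$$
and $t$ is a decreasing function of $|g|$. This proves the first two assertions.

Let $\Gamma=(c-1)(1+t^2)+2(c+1)t$. We apply the identity
$$\big(A^2-(u+B)^2\big)\big(A^2-(u-B)^2\big)=(A^2+B^2-u^2)^2-4A^2B^2$$
with $(A,B)=(1,\sqrt c\,t)$ and with $(A,B)=(\sqrt c,t)$. Using \eqref{curve}, we get
\begin{align*}
v_+v_-&=t^2\big((c+1+(c-1)t)^2-4c\big)=(c-1)t^2\,\Gamma,\\
(c-m_+^2)(c-m_-^2)&=(c-1+(c+1)t)^2-4ct^2=(c-1)\Gamma .
\end{align*}
By \eqref{mom}, $\sum_zw_{az}v_{-z}=1-m_{-a}^2-(c-1)t^2$. Therefore
$$\frac1{c-m_a^2}-t^2\sum_z\frac{w_{az}}{v_z}
=\frac{(c-m_{-a}^2)-\big(1-m_{-a}^2-(c-1)t^2\big)}{(c-1)\Gamma}=\frac{1+t^2}\Gamma .$$
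By \eqref{curve}, $(c+1)(1+t^2)-\Gamma=2u^2\ge0$. So the last fraction is at least $1/(c+1)$, which is the first inequality in \eqref{key}. The second follows from Jensen's inequality and \eqref{mom}.
\end{proof}

\noindent
b) \emph{An inequality for one spin.} The next lemma is the main step of the proof.

\begin{lem}\label{lone}
For all $g,s\in\R$ and $y\in(-1,1)$,
\begin{equation}\label{one}
sy-\sum_zw_{+z}L(s,\ell_z)\le(1+\rho)D(y,m_+)-R(y,m_+).
\end{equation}
\end{lem}

\begin{proof}
Write $m=m_+$ and $w_z=w_{+z}$. Unless another argument is shown, the quantities of part a) are evaluated at $g$. The left side of \eqref{one} is strictly concave in $s$. It is maximal at the unique solution $s=s(g,y)$ of
$$y=\sum_zw_z\eta_z,\qquad\eta_z=\tanh(s+\ath\ell_z).$$
This solution is smooth in $(g,y)$ and increasing in $y$. Let $\Phi(g,y)$ be the right side of \eqref{one} minus the left side at $s=s(g,y)$. We must show that $\Phi\ge0$. Since $s$ is a critical point, it can be held fixed when computing the first derivatives of $\Phi$. In particular,
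\begin{equation}\label{dy}
\partial_y\Phi=(1+\rho)(\ath y-\ath m)-\kappa\big(\ath(\kappa y)-\ath(\kappa m)\big)-s .
\end{equation}

Define $h\in\R$ by $y=m_+(h)=\tanh(h+1/T)$. The value of $s$ is explicit on the two lines $h=\pm g$.
\begin{itemize}
\item If $h=g$, then $y=m$, $s=0$ and $\Phi=\partial_y\Phi=0$.
\item If $h=-g$, then $y=-m_-$ and $s=s^*:=-\ath\ell_+-\ath\ell_-$. Indeed, this value gives $\eta_z=-\ell_{-z}=\ell_z-2u$, whose average is $m_+-2u=-m_-$.
\end{itemize}
We compare every other point with these two lines.

\smallskip\noindent
\emph{Step 1: if $|h|\le|g|$, then $g\,\partial_g\Phi\ge0$.} We may assume $g\ne0$, so that $u\ne0$. With $\tau=\tanh s$ we have
\begin{equation}\label{shift}
\eta_z-\ell_z=\frac{\tau v_z}{1+\tau\ell_z},\qquad y-m=\sum_zw_z\frac{\tau v_z}{1+\tau\ell_z}.
\end{equation}
From \eqref{q}, \eqref{der} and \eqref{shift} we obtain
\begin{align*}
\partial_g\Phi&=-\big(1+(c-1)q(m)\big)(y-m)+\sum_zw_z\frac{\tau\,(v_z+(c-1)t^2)}{1+\tau\ell_z}\\
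&=-(c-1)\,\tau\,W(\tau),\qquad\text{where}\quad W(\tau)=\sum_zw_z\frac{q(m)v_z-t^2}{1+\tau\ell_z}.
\end{align*}
By \eqref{mom} and \eqref{key}, $W(0)\ge0$. Let $\tau^*=\tanh s^*$. At this value $\eta_z-\ell_z=-2u$, so by \eqref{shift} the positive number $\lambda=v_z/(1+\tau^*\ell_z)=-2u/\tau^*$ does not depend on $z$. Hence, by \eqref{key},
$$W(\tau^*)=\lambda\Big(q(m)-t^2\sum_z\frac{w_z}{v_z}\Big)\ge0 .$$
The function $(1+\tau\ell_+)(1+\tau\ell_-)W(\tau)$ is affine in $\tau$, so $W\ge0$ between $0$ and $\tau^*$. If $|h|\le|g|$, then $\tau$ lies in this interval. It also has the sign of $h-g$, so $g\tau\le0$. This proves Step 1.

\smallskip\noindent
\emph{Step 2: if $h=-g$, then $h\,\partial_y\Phi\ge0$ and $\Phi\ge0$.} Let $b(g)$ be the value of $-\partial_y\Phi$ at $(g,-m_-(g))$. By \eqref{dy},
$$b(g)=\sum_a\big((1+\rho)\ath m_a-\kappa\ath(\kappa m_a)\big)-\sum_z\ath\ell_z .$$
We have $b(0)=0$. By \eqref{q}, \eqref{der}, the relation $\sum_aw_{az}=1$ and \eqref{key},
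$$b'(g)=(c-1)\sum_a\Big(q(m_a)-t^2\sum_z\frac{w_{az}}{v_z}\Big)\ge0 .$$
So $g\,b(g)\ge0$, which is the first claim. Next,
$$\frac d{dg}\Phi(g,-m_-(g))=\partial_g\Phi+(1-m_-^2)\,b(g).$$
By Step 1 and the first claim, this derivative is nonnegative for $g>0$ and nonpositive for $g<0$. At $g=0$ the two lines meet and $\Phi=0$. The second claim follows.

\smallskip\noindent
\emph{Step 3: if $|h|\ge|g|$, then $\partial_y^2\Phi\ge0$.} The pairs $\eta_-<\eta_+$ and $\ell_-(h)<\ell_+(h)$ have the same average $y$ for the weights $w_z$. By Lemma \ref{lalg},
$$\ath\eta_+-\ath\eta_-=d(g)\le d(h)=\ath\ell_+(h)-\ath\ell_-(h).$$
It follows that $\ell_-(h)\le\eta_-<y<\eta_+\le\ell_+(h)$. The first pair thus has the smaller variance, and \eqref{mom} gives
$$\frac1{\partial_ys}=\sum_zw_z(1-\eta_z^2)\ge1-y^2-(c-1)t(h)^2>0 .$$
Differentiating \eqref{dy} and using \eqref{q}, we get
\begin{align*}
(1-y^2)\,\partial_y^2\Phi&=1+(c-1)q(y)-(1-y^2)\,\partial_ys\\
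&\ge(c-1)\Big(q(y)-\frac{t(h)^2}{1-y^2-(c-1)t(h)^2}\Big).
\end{align*}
This is nonnegative by \eqref{key} at the point $h$.

\smallskip\noindent
\emph{Conclusion.} We know that $\Phi\ge0$ when $|h|=|g|$. If $|h|<|g|$, fix $y$ and move $g$ towards $0$ until $|g|=|h|$. By Step 1 this does not increase $\Phi$, so the initial value was nonnegative. If $|h|>|g|$, fix $g$. On each of the intervals $\{h\ge|g|\}$ and $\{h\le-|g|\}$, the function $\Phi$ is convex in $y$ by Step 3. At the endpoint $h=\pm g$ it is nonnegative, and its derivative in the direction of the interval is nonnegative. So $\Phi\ge0$ on both intervals.
\end{proof}

\noindent
c) \emph{An inequality for two spins.}

\begin{lem}\label{ltwo}
Let $\pi$ and $\nu$ be positive laws of a pair $(A,B)\in\{\pm1\}^2$, and assume that the matrix $\pi(a,b)$ satisfies \eqref{H}. Put $m_a=\pi[B|A=a]$ and $y_a=\nu[B|A=a]$. Then
$$D(\nu[B],\pi[B])\le R(\nu[A],\pi[A])+\sum_a\nu(A=a)\big((1+\rho)D(y_a,m_a)-R(y_a,m_a)\big).$$
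\end{lem}

\begin{proof}
Write again $m_a=u+at$ and $\ell_z=u+zt/\kappa$, although the bond need not have maximal strength. The hypothesis says that $|\ath m_+-\ath m_-|\le2/T$. We claim that $|\ell_z|<1$ and that, for $a=\pm1$ and $s\in\R$,
\begin{equation}\label{onea}
sy_a-\sum_zw_{az}L(s,\ell_z)\le(1+\rho)D(y_a,m_a)-R(y_a,m_a).
\end{equation}
Changing the sign of $A$ if necessary, we may assume $a=1$. Changing the sign of $B$ if necessary, we may then assume $t\ge0$. Let $g=\ath m_+-1/T$. The hypothesis becomes $t\le t(g)$. Hence $\ell_z=m_++t(z/\kappa-1)$ lies between $m_+$ and $\ell_z(g)$, and so in $(-1,1)$. For fixed $m_+$, the function
$$t\longmapsto\sum_zw_{+z}L\big(s,m_++t(z/\kappa-1)\big)$$
is concave on $[0,t(g)]$ and has derivative zero at $0$. It is therefore smallest at $t(g)$, and \eqref{onea} follows from Lemma \ref{lone}.

Let $\tilde\nu(z)=\sum_a\nu(A=a)w_{az}$, and define $\tilde\pi$ in the same way. These laws have means $\kappa\nu[A]$ and $\kappa\pi[A]$, so $H(\tilde\nu|\tilde\pi)=R(\nu[A],\pi[A])$. We have $\sum_z\tilde\pi(z)\ell_z=\pi[B]$, and $e^{L(s,m)}$ is affine in $m$. So \eqref{DV} gives
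$$\sum_z\tilde\nu(z)L(s,\ell_z)\le R(\nu[A],\pi[A])+L(s,\pi[B]).$$
We average \eqref{onea} with the weights $\nu(A=a)$ and add the last inequality. This bounds $s\,\nu[B]-L(s,\pi[B])$ by the right side in the lemma. It remains to take the supremum over $s$.
\end{proof}

\noindent
d) \emph{The chain with two states.} By continuity we may assume that $\nu$ is positive. Write $x_{\le j}=(x_1,\dots,x_j)$, which is empty for $j\le0$. For $1\le k\le n$, put
\begin{align*}
D_k&=\nu\big[D\big(\nu[x_k|x_{\le k-1}],\,\pi[x_k|x_{\le k-1}]\big)\big],\\
R_k&=\nu\big[R\big(\nu[x_k|x_{\le k-1}],\,\pi[x_k|x_{\le k-1}]\big)\big],\\
\widehat D_k&=\nu\big[D\big(\nu[x_k|x_{\le k-2}],\,\pi[x_k|x_{\le k-2}]\big)\big].
\end{align*}
The chain rule gives $H(\nu|\pi)=\sum_kD_k$.

Apply the chain rule also to $H(\nu_O|\pi_O)$ and $H(\nu_E|\pi_E)$. The term of site $k$ is $\widehat D_k$, except that one conditions only on the earlier spins with the same parity as $k$. By the Markov property, $\pi[x_k|x_{\le k-2}]$ depends only on $x_{k-2}$, so the second argument of $D$ is unchanged. The first argument is replaced by a conditional expectation of itself. Since $D$ is convex in its first argument,
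\begin{equation}\label{pred}
H(\nu_O|\pi_O)+H(\nu_E|\pi_E)\le\sum_{k=1}^n\widehat D_k .
\end{equation}

Under $\pi$, the law of $(x_k,x_{k+1})$ given $x_{\le k-1}$ has the form $\phi(x_k)K_k(x_k,x_{k+1})\psi(x_{k+1})$, so it satisfies \eqref{H}. We apply Lemma \ref{ltwo} to the conditional laws of this pair and average over $x_{\le k-1}$ with respect to $\nu$. This gives
$$\widehat D_{k+1}\le(1+\rho)D_{k+1}+R_k-R_{k+1},\qquad1\le k\le n-1 .$$
We sum these inequalities and use $\widehat D_1=D_1$ and \eqref{RD}:
$$\sum_{k=1}^n\widehat D_k\le D_1+R_1-R_n+(1+\rho)\sum_{k=2}^nD_k\le(1+\rho)H(\nu|\pi).$$
Together with \eqref{pred}, this proves \eqref{main1} for $N=2$.

\medskip\noindent
e) \emph{From two states to $N$ states.} We use an extreme point argument in the spirit of the localization lemma of Lov\'asz and Simonovits \cite{LS}. Ordentlich and Polyanskiy \cite{OP} proved a related reduction to binary inputs for a single channel. Here the reduction is made at each site in turn.

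Let $\mathcal F$ be the family of probability measures \eqref{model} with the given matrices $K_i$ and with arbitrary nonnegative, nonzero weights $\mu_i$. Call such a measure binary if each $\mu_i$ charges at most two states. Condition \eqref{H} passes to submatrices, so by part d) every binary measure satisfies \eqref{main2}. The case of a weight which charges only one state follows by continuity.

It suffices to prove \eqref{main2} for $f>0$ with $\pi[f]=1$. We first show that $\pi$ is a convex combination of binary measures $\sigma\in\mathcal F$ which all satisfy $\sigma[f]=1$. Let $\sigma\in\mathcal F$ satisfy $\sigma[f]=1$, and fix a site $i$. For each state $a$ charged at $i$, let $\sigma^a=\sigma(\cdot\,|x_i=a)$. Every mixture $\sum_ap(a)\sigma^a$ belongs to $\mathcal F$ and is obtained from $\sigma$ by changing only the weight at $i$. The probability vectors $p$ with $\sum_ap(a)\sigma^a[f]=1$ form a polytope, which contains the law of $x_i$ under $\sigma$. It is cut from a simplex by one linear equation, so each of its vertices has at most two nonzero entries. Decomposing into vertices for $i=1,\dots,n$ in turn gives the required combination.

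Let $\varphi(a,b)=a\log(a/b)-a+b$. With $P_O$ and $P_E$ defined from $\pi$, put
$$\Psi=(1-\rho)f\log f-\varphi(f,P_Of)-\varphi(f,P_Ef).$$
Inequality \eqref{main2} says that $\pi[\Psi]\le0$. Let $\Ent^\sigma$ and $\Ent^\sigma_A$ denote the entropies with respect to $\sigma$. Then $\Ent_A^\sigma(f)$ is the minimum of $\sigma[\varphi(f,\xi)]$ over the positive functions $\xi$ which do not depend on $x_A$. So every binary $\sigma\in\mathcal F$ with $\sigma[f]=1$ satisfies
$$\sigma[\Psi]\le(1-\rho)\Ent^\sigma(f)-\Ent^\sigma_O(f)-\Ent_E^\sigma(f)\le0 .$$
Averaging over the convex combination gives $\pi[\Psi]\le0$. \qed

\subsection{Proof of Corollary \ref{chyper}}
The equivalence of \eqref{main1} and \eqref{hyper} is a standard duality (see \cite{CC}). We recall both directions. By approximation, we may assume that $F$ and $G$ are bounded above and below by positive constants. For a finite model, let $\nu$ be proportional to $FG\pi$. Then \eqref{main1} and \eqref{DV} give
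\begin{align*}
\log\pi[FG]&=\nu[\log F]+\nu[\log G]-H(\nu|\pi)\\
&\le\nu[\log F]-\frac{H(\nu_O|\pi_O)}{1+\rho}+\nu[\log G]-\frac{H(\nu_E|\pi_E)}{1+\rho}\\
&\le\log\|F\|_{1+\rho}+\log\|G\|_{1+\rho}.
\end{align*}

For general spaces, draw $M$ points from each $\mu_i$, all independently, and replace $\mu_i$ by its empirical measure. Taking the labels of the points as states, we get a model with $M$ states which satisfies \eqref{H}, and hence \eqref{hyper}. That inequality involves only the integrals of $1$, $FG$, $F^{1+\rho}$ and $G^{1+\rho}$ against $\prod_iK_i\prod_i\mu_i$. Each empirical integral is an unbiased average of $M^n$ bounded terms. Two terms are independent unless they use the same label at some site, which happens for a fraction at most $n/M$ of the pairs. So the four integrals converge in probability as $M\to\infty$, and \eqref{hyper} passes to the limit.

Conversely, let $\phi(x_O)$ and $\psi(x_E)$ be bounded. By \eqref{DV} and \eqref{hyper},
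\begin{align*}
\nu[\phi+\psi]&\le(1+\rho)\Big(H(\nu|\pi)+\log\pi\big[e^{(\phi+\psi)/(1+\rho)}\big]\Big)\\
&\le(1+\rho)H(\nu|\pi)+\log\pi[e^\phi]+\log\pi[e^\psi].
\end{align*}
Optimizing over $\phi$ and $\psi$ gives \eqref{main1}. \qed

\subsection{Proof of Theorem \ref{trate}}
Let $L^2_0$ be the space of functions of mean zero in $L^2(\pi)$. Each $P_A$ is an orthogonal projection of this space.

i) The matrix $P$ is an average of orthogonal projections, so its eigenvalues are nonnegative and $\beta^*=\beta_1$ (see also \cite{DGU}). Take $f=1+\varepsilon\phi$ in \eqref{main3}, with $\phi\in L_0^2$, and let $\varepsilon\to0$. This gives
$$(1-\rho)\|\phi\|^2\le\sum_i\|\phi-P_{\{i\}}\phi\|^2=n\langle\phi,(I-P)\phi\rangle ,$$
which is the bound on $\beta_1$. If $\nu$ has density $f$, then $\nu P$ has density $Pf$. By convexity and \eqref{main3},
$$\Ent(Pf)\le\frac1n\sum_i\Ent(P_{\{i\}}f)=\Ent(f)-\frac1n\sum_i\Ent_{\{i\}}(f)\le\Big(1-\frac{1-\rho}n\Big)\Ent(f).$$

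ii) Let $r$ be the norm of $P_OP_E$ on $L_0^2$, which is the maximal correlation of $x_O$ and $x_E$. Choose unit vectors $F(x_O)$ and $G(x_E)$ in $L_0^2$ with $\langle F,G\rangle=r$, and put $\phi=F+G$. Then $\|P_E\phi\|\ge\langle\phi,F\rangle=1+r$, and likewise $\|P_O\phi\|\ge1+r$. Linearizing \eqref{main1} as above, we get
$$2(1+r)^2\le\|P_E\phi\|^2+\|P_O\phi\|^2\le(1+\rho)\|\phi\|^2=2(1+\rho)(1+r).$$
So $r\le\rho$. On $L_0^2$, the operator $Q$ has the same nonzero eigenvalues as $P_EP_OP_E=Q^*Q$. They are positive, and the largest eigenvalue is $r^2\le\rho^2$.

Every bond joins an odd site to an even site. So \eqref{H} gives
$$\pi(y_O,x_E)\,\pi(y'_O,x'_E)\le e^{4(n-1)/T}\,\pi(y_O,x'_E)\,\pi(y'_O,x_E).$$
Summing over $y'_O$ and $x'_E$ shows that $\pi(y_O|x_E)/\pi_O(y_O)\le e^{4(n-1)/T}$. This ratio is the density of $Q(x,\cdot)$ at $y$, so $H(Q(x,\cdot)|\pi)\le4(n-1)/T$. Note that this density depends only on the odd spins.

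If the density of $\nu$ depends only on the odd spins, then $H(\nu_O|\pi_O)=H(\nu|\pi)$, and \eqref{main1} gives
$$H(\nu P_O|\pi)=H(\nu_E|\pi_E)\le\rho\,H(\nu|\pi).$$
The density of $\nu P_O$ depends only on the even spins, and the same argument applies to $P_E$. Each further step of $Q$ thus multiplies the relative entropy by at most $\rho^2$. Pinsker's inequality gives the bound in total variation. \qed

\subsection{Proof of Theorem \ref{tsharp}}
First let $N=2$, with states $\pm1$ and no field. For $1<i<n$ we have
$$P_{\{i\}}x_i=\tanh\frac{x_{i-1}+x_{i+1}}T=\frac\rho2(x_{i-1}+x_{i+1}).$$
At the ends, $P_{\{1\}}x_1=\theta x_2$ and $P_{\{n\}}x_n=\theta x_{n-1}$, where $\theta=\tanh(1/T)\ge\rho/2$. The linear functions have mean zero, and $nP$ acts on them as $(n-1)I+M$. Here the matrix $M$ is entrywise at least $\rho/2$ times the adjacency matrix of the path. The test vector $(i(n+1-i))_{i}$ shows that the adjacency matrix has an eigenvalue at least $2-10/((n+1)^2+1)$. By the Perron--Frobenius theorem, $M$ has an eigenvalue greater than $\rho_n$. Hence $\beta_1>1-(1-\rho_n)/n$.

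For $N\ge3$, give the weight $1$ to two states and the weight $\delta$ to the others. Extend the eigenfunction just found to $\chi$ in any way. As $\delta\to0$, its variance and its Dirichlet form converge to those of the two-state model. So the strict inequality persists for small $\delta>0$.

For $A=O$ and $A=E$, the projections $P_{\{i\}}$ with $i\in A$ commute and have product $P_A$. So $\sum_{i\in A}(I-P_{\{i\}})\ge I-P_A$. On $L_0^2$, the sum of the two projections $P_O$ and $P_E$ has norm at most $1+\|P_OP_E\|=1+r$. Thus every model \eqref{model} satisfies
\begin{equation}\label{twoproj}
n(1-\beta_1)\ge1-r .
\end{equation}
For the present model this gives $r>\rho_n$, so the eigenvalue $r^2$ of $Q$ lies in $(\rho_n^2,\rho^2]$.

Finally, we have shown that \eqref{hyper} implies \eqref{main1}, that \eqref{main1} is equivalent to \eqref{main2}, that \eqref{main2} implies \eqref{main3}, and that \eqref{main3} implies the upper bound on $\beta_1$. None of these implications uses the value of $\rho$. If one of the four inequalities held with $\rho_n$, we would get $\beta_1\le1-(1-\rho_n)/n$, a contradiction. \qed

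\end{document}
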